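# WalkKV: Padding-Free Locally Private Estimation of Value Sums, with the Optimal Constant for Large Sets of Infrequent Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), the mean value of a key is estimated by dividing its value sum by its frequency. With $n$ users and padding length $\ell$, the protocol PCKV-UE estimates the value sum with mean square error (MSE) of order $\ell^2/n$. Later mechanisms reach order $\ell/n$, but leave the best constant open. We determine this constant for large sets and infrequent keys. Suppose that each user holds at most $\ell$ pairs, every key has frequency at most $f$, and there are at least $\ell/f$ keys. Fix $\epsilon>0$, and let $\ell\to\infty$, $f\to0$ and $nf^2/\ell\to\infty$. Then the minimax MSE of the worst key, over all $\epsilon$-LDP protocols with any number of rounds, is $(1+o(1))\,4\lambda\ell/n$, where $\lambda$ solves the Bessel-function equation

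$$e^{-\lambda}\big[(1+2\lambda)I_0(\lambda)+2\lambda I_1(\lambda)\big]=\frac{e^\epsilon+1}{e^\epsilon-1}.$$

The optimum is attained by a one-round mechanism, WalkKV, whose users do not need to know $\ell$. The lower bound rests on a sharp inequality: among symmetric infinitely divisible variables $W$ of a given variance, $\mathbb E|t+W|$ is maximized by a continuous-time random walk with steps $\pm2t$.

## 1 Introduction

Local differential privacy lets an untrusted server learn population statistics from reports that users randomize themselves. Its accuracy cost is high, and a constant factor in the MSE is the same factor in the number of users required. Much effort has therefore gone into exact constants, which are now known for a single categorical item [15] and, among unbiased one-round protocols, for unit vectors [1].

Key-value data is less well understood. Consider an app store in which each user has rated a few dozen of many thousands of apps. The store wants the average rating of each app, while each user wants to hide both her apps and her ratings. Every user must then add noise to every key, so the error for a key comes mostly from users who do not hold it.

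Gu et al. [7] proposed PCKV for this task. Each user pads her set to length $\ell$, samples one pair, and perturbs its key and value jointly, with the privacy budget split to minimize the error of the mean. Two questions remain. First, the optimization covers only two families of mechanisms. Later work gained a factor of order $\ell$ [12, 17], but its bounds match only up to constants or logarithms. Second, $\ell$ must be announced before collection, and Gu et al. leave its choice as future work.

In this paper, we determine how far the value-sum estimate of PCKV, the numerator of its mean estimator, can be improved when sets are large and keys are infrequent. In that regime, announcing $\ell$ turns out to be unnecessary. Our contributions are the following.

(1) We propose WalkKV. From one set of reports, the server obtains an estimate for every padding length $\ell$. It has the same bias as PCKV, and its variance for a key of frequency $f_k$ is at most $(1+(e^\epsilon-1)f_k)\,\kappa\ell/n$, where $\kappa=4\lambda$ (Theorem 1).

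(2) We find the maximum of $\mathbb E|t+W|$ over symmetric infinitely divisible laws of a given variance, for every $t>0$ (Theorem 2).

(3) We deduce a finite-sample lower bound for all $\epsilon$-LDP protocols and all estimators (Theorem 3). It shows that $\kappa$ is the optimal constant for every fixed $\epsilon$ as $\ell\to\infty$, $f\to0$ and $nf^2/\ell\to\infty$, given at least $\ell/f$ keys (Corollary 1).

(4) In the same limit, we determine the optimal error of means in $[-m_0,m_0]$ up to a factor that tends to $1$ as $m_0\to0$ (Corollary 2).

## 2 Related Work

Ye et al. [16] introduced key-value collection under LDP with a multi-round protocol. PCKV [7] needs one round and uses the Padding-and-Sampling protocol of Wang, Li and Jha [14]. The Wheel mechanism [13] achieves error of order $\ell/(n\epsilon^2)$ for sets without values.

Estimating value sums is also called sparse vector mean estimation. Zhou et al. [17] determined its $L_\infty$ error up to a logarithmic factor. The closest work is that of Wang et al. [12]. They prove that the MSE per key has order $\ell/(n\epsilon^2)$ for $\epsilon\le1$ and large $n$, and attain this order with the Collision mechanism. Their CoCo mechanism improves the constant by negatively correlating the two values of a key. To our knowledge, no matching constant was known at any $\epsilon$.

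WalkKV reweights a reference distribution by $e^\epsilon$ on a half-space. This design comes from PrivUnit [3] and its Gaussian version PrivUnitG [1]. The new elements are the reference distribution and the use of its time parameter in place of padding. Our lower bound follows the Fisher information method of Barnes, Chen and Özgür [2], including its treatment of interaction.

The sharp constant comes from Theorem 2, which we prove by the classical method of Bellman functions [4]. Poisson and symmetrized Poisson laws are known to be extremal in Rosenthal-type inequalities [5, 9], where a constraint on a higher moment fixes the jump size. Here only the variance is constrained, as in Scarf's bound for arbitrary distributions [10].

## 3 Preliminaries

### 3.1 Local Differential Privacy

A protocol may use public randomness and any number of rounds. Each message of a user depends only on her own data, her private coins and the earlier transcript.

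**Definition 1 (LDP).** A protocol is $\epsilon$-LDP if replacing the entire input of one user changes the probability of every set of transcripts by a factor of at most $e^\epsilon$.

We use the standard product form of such protocols (see [2, 8]). On inputs $\mathcal S_1,\dots,\mathcal S_n$, the transcript $o$ has density $\prod_u q_u(o,\mathcal S_u)$ with respect to its law on empty inputs. Here $q_u$ is the product of the likelihood ratios of the messages of user $u$. Definition 1 gives

$$q_u(o,\mathcal S)\le e^\epsilon q_u(o,\mathcal S')\quad\text{for almost every }o.\tag{1}$$

### 3.2 Random Walks

A *walk* $Y(t)$ starts at $0$ and makes independent uniform $\pm1$ steps at the times of a rate-one Poisson process. Thus $Y(t)$ is the difference of two independent Poisson variables of mean $t/2$, and its variance is $t$. With $I_0,I_1$ the modified Bessel functions, let

$$\Psi(t)=\mathbb E|1+2Y(t)|=e^{-t}\big[(1+2t)I_0(t)+2tI_1(t)\big].$$

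We have $\Psi'(t)=\Pr(Y(t)\in\{0,-1\})$, and $\Psi$ increases strictly from $1$ to $\infty$. Define $\lambda$ and $\kappa$ by

$$\Psi(\lambda)=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad \kappa=\kappa(\epsilon)=4\lambda.\tag{2}$$

Since $\Psi(t)=1+t+O(t^2)$ near $0$ and $\Psi(t)\sim\sqrt{8t/\pi}$ at infinity, $\kappa\sim8e^{-\epsilon}$ as $\epsilon\to\infty$ and $\kappa\sim2\pi/\epsilon^2$ as $\epsilon\to0$.

## 4 Key-Value Data Collection under LDP

### 4.1 Problem Statement

**System Model.** Each of $n$ users holds a set $\mathcal S$ of pairs $\langle k,v_k\rangle$, with distinct keys $k\in\{1,\dots,d\}$ and values $v_k\in[-1,1]$. We write $k\in\mathcal S$ if key $k$ is held, and put $v_k=0$ otherwise. The sets are drawn independently from an unknown distribution $P$. The frequency, value sum (per user) and mean of key $k$ are

$$f_k=\Pr(k\in\mathcal S),\qquad s_k=\mathbb E[v_k],\qquad m_k=s_k/f_k,$$

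with $m_k=0$ if $f_k=0$.

**Threat Model.** Users follow the protocol, and the adversary sees the whole transcript. Privacy must hold for all inputs, whatever $P$ is.

**Objective.** Let $\mathcal P(\ell,f)$ be the class of distributions with $|\mathcal S|\le\ell$ almost surely and $f_k\le f$ for all $k$. We study

$$R^*=\inf\ \sup_{P\in\mathcal P(\ell,f)}\ \max_k\ \mathbb E(\hat s_k-s_k)^2,$$

where the infimum is over all $\epsilon$-LDP protocols and all estimators. Both may depend on $\ell$ and $f$.

### 4.2 PCKV

The calibrated value sum of PCKV has expectation $\mathbb E[v_k\min\{1,\ell/|\mathcal S|\}]$, so it is unbiased when no set is larger than $\ell$. For PCKV-UE, the variant suited to large domains, its variance as $f_k\to0$ is

$$\frac{g\,\ell^2}{n},\qquad g=\frac{8(e^\epsilon+1)^2}{(e^\epsilon+3)(e^\epsilon-1)^2}.\tag{3}$$

For small $f_k$ and large $n$, Gu et al. approximate the MSE of the mean by (3) divided by $f_k^2$, plus a term proportional to $m_k^2$. Their optimized budget allocation is the one that minimizes $g$. We minimize this variance over all protocols.

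## 5 Proposed Mechanism and Lower Bound

### 5.1 Perturbation Mechanism

A user reports one walk for each key. She favors outcomes in which the walks of her own keys, signed by her values, have a positive sum at time $\lambda/|\mathcal S|$. Before reweighting, this sum has the law of $Y(\lambda)$ for every set size, which removes the need for padding.

**Algorithm 1: WalkKV**

1. For each $k\in\mathcal S$, draw $\tilde v_k\in\{1,-1\}$ with mean $v_k$.
2. If $\mathcal S\ne\emptyset$, draw independent walks $Y_k$ on $[0,\lambda]$ for $k\in\mathcal S$. Accept them with probability $1$ if $\sum_{k\in\mathcal S}\tilde v_kY_k(\lambda/|\mathcal S|)>0$, and with probability $e^{-\epsilon}$ otherwise. Repeat this step until acceptance.
3. Draw independent walks $Y_k$ on $[0,\lambda]$ for $k\notin\mathcal S$.
4. Report $(Y_1,\dots,Y_d)$.

Step 2 takes at most $e^\epsilon$ trials on average. The expected number of jumps in a report is linear in $d$, like the length of a PCKV-UE report.

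### 5.2 Aggregation and Estimation

Let $Y_{u,k}$ be the walk that user $u$ reports for key $k$. For any $\ell\ge1$, the server computes

$$\hat s_k^{(\ell)}=\frac{2\ell}{n}\sum_{u=1}^nY_{u,k}(\lambda/\ell).$$

**Theorem 1 (Privacy and Error of WalkKV).** *WalkKV is $\epsilon$-LDP on sets of all sizes. For every $P$, every key $k$ and every $\ell\ge1$,*

$$\mathbb E\,\hat s_k^{(\ell)}=\mathbb E\big[v_k\min\{1,\ell/|\mathcal S|\}\big],\qquad \operatorname{Var}\hat s_k^{(\ell)}\le\big(1+(e^\epsilon-1)f_k\big)\frac{\kappa\ell}{n}.$$

*Proof.* See Appendix A.

**Interpretation of Theorem 1.** The padding length has become a parameter of the estimator alone. The server can evaluate several lengths, or use different lengths for different keys, without further users or budget. The guarantee is for each fixed $\ell$. We do not analyze rules that select $\ell$ from the reports.

### 5.3 An Extremal Inequality

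Another mechanism could give each key an arbitrary real weight. When keys are infrequent, the weighted sum of a user's signed values behaves like a sum of walks with different step sizes. The next theorem shows that a single step size is best.

**Theorem 2 (Optimal Step Size).** *Let $W$ be symmetric and infinitely divisible, with variance $\sigma^2<\infty$. For every $t>0$,*

$$\mathbb E|t+W|\le t\,\Psi\!\left(\frac{\sigma^2}{4t^2}\right).$$

*Equality holds for $W=2t\,Y(\sigma^2/(4t^2))$.*

*Proof.* See Appendix B.

**Interpretation of Theorem 2.** Symmetry alone is not enough. For $t=1$ and $W$ uniform on $\{2,-2\}$, the left side is $2$, whereas $\Psi(1)\approx1.81$.

To prove the theorem, we reveal the jumps of $W$ from largest to smallest. We then allow a controller to choose step sizes adaptively, provided that they never increase. This control problem can be solved exactly, and its value is attained by the constant step $2t$.

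Theorem 2 limits how far a private report can shift the mean of $W$.

**Lemma 1 (Reweighted Mean).** *Let $W$ be as in Theorem 2. Let $q$ be a random variable on the same space with $c\le q\le e^\epsilon c$ for some $c>0$. Then $\mathbb E[qW]/\mathbb E[q]\le\sigma/\sqrt\kappa$.*

*Proof.* See Appendix C.

### 5.4 Optimality among All Protocols

**Theorem 3 (Lower Bound).** *Let $0<f<1/2$, $d\ge\ell/f$ and $0<\delta\le1/2$. For every $\epsilon$-LDP protocol and every estimator, there are a key $k$ and a distribution $P\in\mathcal P(\ell,f)$, with all means in $[-\delta,\delta]$, such that*

$$\mathbb E(\hat s_k-s_k)^2\ \ge\ \frac{\ell}{n}\cdot\frac{\big(1-f-\frac1{2\sqrt\ell}\big)^2}{\big(\kappa^{-1/2}+\sqrt{2\delta}\,\sinh\frac\epsilon2\big)^2+\frac{4\pi^2\ell}{nf^2\delta^2}}.$$

*The same statement holds for $f_k^2\,\mathbb E(\hat m_k-m_k)^2$.*

*Proof.* See Appendix D.

Consider a fixed $\epsilon>0$ and the limit

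$$\ell\to\infty,\qquad f\to0,\qquad nf^2/\ell\to\infty,\qquad d\ge\ell/f.\tag{4}$$

**Corollary 1 (Optimal Constant).** *Under (4), $R^*=(1+o(1))\,\kappa\ell/n$, and WalkKV attains this error.*

*Proof.* On $\mathcal P(\ell,f)$ the estimator $\hat s_k^{(\ell)}$ is unbiased, so Theorem 1 gives the upper bound. In Theorem 3, take the limit (4) with $\delta$ fixed, and then let $\delta\to0$. ∎

**Corollary 2 (Mean Estimation).** *Fix $m_0\in(0,1]$. Let $R^*_{\rm mean}$ be the minimax value of $\max_kf_k^2\,\mathbb E(\hat m_k-m_k)^2$ over the distributions in $\mathcal P(\ell,f)$ with all $|m_k|\le m_0$. Under (4),*

$$1-o(1)\ \le\ \frac{R^*_{\rm mean}}{\kappa\ell/n}\ \le\ (1+m_0^{2/3})^3+o(1).$$

*Proof.* See Appendix E.

**Interpretation of the Corollaries.** In the limit (4), the value-sum error of WalkKV cannot be improved by interaction, by biased estimators, or by telling the users $\ell$. Small frequencies and many users are also the assumptions under which PCKV was optimized. Some condition on $nf^2/\ell$ is necessary, because the estimator $\hat s_k=0$ has error at most $f^2$.

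## 6 Evaluation

Table 1 compares the variances of value-sum estimators for infrequent keys. The entries are evaluated from formulas and are not simulations.

**Mechanisms for Comparison.** Write $b=e^\epsilon-1$. For PCKV-UE we use (3). For Collision, the variance formula of [12], with large $\ell$ and the best output size, gives the constant

$$\min_{0<p<1}\frac{2(1+bp)^2}{b^2p(1-p)^2}.$$

For optimized PrivUnitG [1], applied to vectors of norm $\sqrt\ell$ in high dimension, the constant is $1/t^2$. Here $t=b\,\mathbb E(\xi-t)_+$ and $\xi$ is standard normal. CoCo is not tabulated, but Theorem 3 applies to it.

**Table 1: Variance multiplied by $n/\ell$.**

| $\epsilon$ | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| PCKV-UE | $28.69\,\ell$ | $6.551\,\ell$ | $1.328\,\ell$ | $0.423\,\ell$ | $0.149\,\ell$ |
| Collision | 45.59 | 9.554 | 1.625 | 0.462 | 0.155 |
| PrivUnitG | 25.18 | 6.330 | 1.617 | 0.743 | 0.435 |
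| **WalkKV** ($\kappa$) | **25.17** | **6.255** | **1.355** | **0.430** | **0.151** |

**Overall Results.** For large $\ell$, PCKV-UE exceeds the optimum by a factor close to $\ell$ throughout the table. The lower bound shows that PrivUnitG is nearly optimal at small $\epsilon$, and that Collision is nearly optimal at large $\epsilon$. At $\epsilon=2$, WalkKV has about 16% less variance than either.

**Influence of Set Size.** The condition $\ell\to\infty$ cannot be dropped from Corollary 1, since PCKV-UE is slightly below $\kappa$ at $\ell=1$ and $\epsilon=2$. At $\ell=100$, the length used for the movie dataset in [7], Theorem 3 already gives at least $0.9\,\kappa\ell/n$ as $f\to0$ and $nf^2\to\infty$.

## 7 Conclusion

For every fixed privacy budget, we found the optimal constant for locally private value sums when sets are large and keys are infrequent. One round suffices, and the padding length can be left to the server. Our results do not give the exact constant for fixed $\ell$, for frequent keys, or for means far from zero, where the error of the frequency estimate also matters.

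## A Proof of Theorem 1

Let $\mathbb E_0$ denote expectation under $d$ independent walks. Fix a nonempty set of size $j$ and its discretized values. Put $T=\sum_{k\in\mathcal S}\tilde v_kY_k(\lambda/j)$. Let $q=e^\epsilon$ if $T\ge1$, and $q=1$ otherwise. The report has density $q/Z$, where $Z=\mathbb E_0q$.

**Step 1. Privacy.** Under $\mathbb E_0$, the sum $T$ has the law of $Y(\lambda)$. Hence $Z\in[1,e^\epsilon]$ does not depend on the input, and the density lies in $[1/Z,e^\epsilon/Z]$. This remains true after averaging over $\tilde v$. It also holds for the empty set, whose density is $1$. This proves $\epsilon$-LDP.

**Step 2. Expectation.** Since $T$ is a symmetric integer variable, (2) gives

$$\mathbb E_0[q(2T-1)]=\tfrac12\big[(e^\epsilon-1)\Psi(\lambda)-(e^\epsilon+1)\big]=0.$$

So $T$ has mean $1/2$ in the report. By exchangeability, each of its $j$ terms has mean $1/(2j)$.

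A walk satisfies $\mathbb E_0[Y(t)\mid Y(t')]=\min\{1,t/t'\}\,Y(t')$, and $q$ depends only on positions at time $\lambda/j$. Therefore, for $k\in\mathcal S$,

$$\mathbb E[2\ell\,Y_k(\lambda/\ell)]=2\ell\min\{1,j/\ell\}\frac{\tilde v_k}{2j}=\tilde v_k\min\{1,\ell/j\}.$$

For $k\notin\mathcal S$, the walk is not reweighted and has mean zero. Averaging over $\tilde v$ and $\mathcal S$ gives the expectation.

**Step 3. Variance.** The second moment of $2\ell\,Y_k(\lambda/\ell)$ is $4\lambda\ell=\kappa\ell$ if $k\notin\mathcal S$. Otherwise it is at most $e^\epsilon\kappa\ell$, because the density is at most $e^\epsilon$. Independence of the users gives the bound. ∎

## B Proof of Theorem 2

A function on $(0,\infty)$ is *completely monotone* (CM) if it is nonnegative and its successive derivatives alternate in sign. A *Bernstein function* is a positive function with a CM derivative. We use the following facts [11, Chapters 1 and 3].

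- A function is CM if and only if it is the Laplace transform of a nonnegative measure. By uniqueness of Laplace transforms, a continuous function with a CM transform is nonnegative.
- Products and nonnegative mixtures of CM functions are CM.
- If $\varphi$ is a Bernstein function, then $1/\varphi$ and $e^{-\varphi}$ are CM.

**Step 1. Define the Bellman function.** For $h>0$, let $X_h(\tau)=hY(\tau/h^2)$. This process has variance $\tau$ and generator

$$L_hF(x)=\frac{F(x+h)+F(x-h)-2F(x)}{2h^2}.$$

Let $X_0$ be standard Brownian motion, and put

$$U(x,\tau)=\mathbb E\,|x+X_{2|x|}(\tau)|.$$

We must prove that $\mathbb E|t+W|\le U(t,\sigma^2)$.

Fix $h>0$, and let $T_j$ be the first time $X_h$ hits $-jh$. For $x=jh+\theta$, with $j\ge0$ an integer and $|\theta|\le h/2$, define

$$U_h(x,\tau)=x+\mathbb E\big[(U(\theta,\tau-T_j)-\theta)\,\mathbf 1\{T_j\le\tau\}\big].\tag{5}$$

Extend $U_h$ evenly in $x$. This is the payoff of using steps $h$ until the process reaches $\theta$, and steps $2|\theta|$ afterwards. Step 2 shows that the two representations of a point $x=(j+\frac12)h$ give the same value.

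We have $U_h(x,0)=|x|$, and $U_h=U$ for $|x|\le h/2$. Also $0\le U_h(x,\tau)-|x|\le h+\sqrt\tau$. For $j\ge1$, the time $T_j$ has a smooth density on $[0,\infty)$. Hence $U_h(x,\cdot)$ is continuous and nondecreasing on $[0,\infty)$, and continuously differentiable on $(0,\infty)$.

**Step 2. Compute its Laplace transform.** Write $\hat F=\int_0^\infty e^{-a\tau}F(\tau)\,d\tau$ for $a>0$, and set

$$w=\sqrt{2a},\qquad A=\sqrt{1+2a\theta^2},\qquad B=\sqrt{1+ah^2/2},$$

$$r=e^{-2\operatorname{arsinh}(hw/2)}=(B-hw/2)^2=1+ah^2-hwB.$$

Then $r+r^{-1}-2=2ah^2$, so optional stopping gives $\mathbb Ee^{-aT_j}=r^j$.

To find $\hat U(\theta)$ for $\theta>0$, take $h=2\theta$. The martingale $\theta+X_h$ stays positive until it reaches $-\theta$ at time $T_1$. Optional stopping and the Markov property give

$$U(\theta,\tau)=\theta+\mathbb E\big[(U(\theta,\tau-T_1)+\theta)\,\mathbf 1\{T_1\le\tau\}\big].$$

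Therefore

$$\hat U(\theta)=\frac\theta a\cdot\frac{1+r}{1-r}=\frac{A}{aw}.$$

The last expression also holds for $\theta<0$ by symmetry, and for $\theta=0$ because $U(0,\tau)=\sqrt{2\tau/\pi}$.

For general $h$ and $x=jh+\theta$ with $j\ge0$, (5) now gives

$$\hat U_h(x)=\frac xa+r^j\,\frac{A-\theta w}{aw}=\frac xa+\frac{e^{-\Phi}}{aw},\tag{6}$$

where

$$\Phi=2j\operatorname{arsinh}(hw/2)+\operatorname{arsinh}(\theta w).$$

The pairs $(j,h/2)$ and $(j+1,-h/2)$ give the same $\Phi$. So $U_h$ is well defined, and $\hat U_h(x)$ is continuous in $h$.

**Step 3. Show that $U_h(x,\tau)$ is nondecreasing in $h$.** Fix $x\ge0$. While $j=0$, the function does not depend on $h$. On an interval of $h$ where $j\ge1$ is constant, we have $\theta=x-jh$, and (6) gives

$$\partial_h\hat U_h(x)=\frac ja\,e^{-\Phi}\Big(\frac1A-\frac1B\Big)=\frac{2j\,(h^2/4-\theta^2)\,e^{-\Phi}}{AB(A+B)}.\tag{7}$$

As functions of $a$, each of $A$, $B$ and $A+B$ is Bernstein. To treat $\Phi$, note that for real $y$,

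$$\partial_a\operatorname{arsinh}(yw)=\frac1w\int_0^y(1+2as^2)^{-3/2}\,ds.$$

It follows that

$$\partial_a\Phi=\frac1w\left[(2j-1)\int_0^{h/2}\frac{ds}{(1+2as^2)^{3/2}}+\int_{-\theta}^{h/2}\frac{ds}{(1+2as^2)^{3/2}}\right].$$

This is CM because $-\theta\le h/2$. Also $\Phi>0$, so $\Phi$ is Bernstein. Hence (7) is CM in $a$.

For $0<h<h'$, the index $j$ changes finitely often on $[h,h']$. Integrating (7) shows that $\hat U_{h'}(x)-\hat U_h(x)$ is CM. Therefore

$$U_h(x,\tau)\le U_{h'}(x,\tau).\tag{8}$$

**Step 4. Show that $G:=\partial_\tau U_h-L_hU_h$ is nonnegative.** Its transform is

$$\hat G(x)=a\hat U_h(x)-|x|-L_h\hat U_h(x).$$

For $x>h/2$, formula (6) applies at $x-h$, $x$ and $x+h$ with the same $\theta$. The identity $r+r^{-1}-2=2ah^2$ then gives $\hat G(x)=0$.

Now let $x=\theta\in[0,h/2]$. By evenness and (6),

$$\hat U_h(\theta+h)+\hat U_h(\theta-h)=\hat U_h(h+\theta)+\hat U_h(h-\theta)=\frac{2h}a+\frac{2rA}{aw}.$$

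Using $1-r=hwB-ah^2$, we obtain

$$\hat G(\theta)=\frac Aw-\theta-\frac1{ha}+\frac{(1-r)A}{h^2aw}=\frac{AB-1-ah\theta}{ha}=\frac{2(h/2-\theta)^2}{h\,(AB+1+ah\theta)}.$$

The product $AB$ is increasing in $a$, and

$$\partial_a^2(AB)=-(h^2/4-\theta^2)^2A^{-3}B^{-3}.$$

So $AB$ is Bernstein, and therefore $\hat G(\theta)$ is CM. By evenness, $G\ge0$ everywhere.

For $\tau\ge0$ and $0<s<\tau'$, it follows that

$$\frac{d}{ds}\,\mathbb E\,U_h(x+X_h(s),\tau+\tau'-s)=-\mathbb E\,G(x+X_h(s),\tau+\tau'-s)\le0.$$

Termwise differentiation is valid because $U_h$ grows linearly in $x$, $L_hU_h$ is bounded on bounded time intervals, and $G$ vanishes at all but at most two points of $x+h\mathbb Z$. By continuity at the endpoints,

$$\mathbb E\,U_h(x+X_h(\tau'),\tau)\le U_h(x,\tau+\tau').\tag{9}$$

**Step 5. Add the jumps in order of size.** Let $0<h_1\le\dots\le h_N$. Let $W_i$ be the sum of independent variables $X_{h_1}(\tau_1),\dots,X_{h_i}(\tau_i)$, and put $\sigma_i^2=\tau_1+\dots+\tau_i$. With $h_0=h_1$, we claim that

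$$\mathbb E|x+W_i|\le U_{h_i}(x,\sigma_i^2)\quad\text{for all }x.$$

For $i=0$, both sides equal $|x|$. For $i\ge1$, condition on the last summand. The induction hypothesis, (8) and (9) give

$$\mathbb E|x+W_i|\le\mathbb E\,U_{h_{i-1}}(x+X_{h_i}(\tau_i),\sigma_{i-1}^2)\le\mathbb E\,U_{h_i}(x+X_{h_i}(\tau_i),\sigma_{i-1}^2)\le U_{h_i}(x,\sigma_i^2).$$

Applying (8) once more with $h'\ge\max\{h_N,2t\}$ yields $\mathbb E|t+W_N|\le U(t,\sigma_N^2)$.

A general $W$ has characteristic function $\exp\big(-\int\frac{1-\cos uh}{h^2}K(dh)\big)$, where $K$ is a measure of mass $\sigma^2$ on $[0,\infty)$ and the integrand is $u^2/2$ at $h=0$. Approximate $K$ weakly by finitely supported measures on $(0,\infty)$ of the same mass. Then $W$ is a weak limit of sums $W_N$ of variance $\sigma^2$, and Fatou's lemma gives the inequality. The equality case is the definition of $\Psi$. ∎

## C Proof of Lemma 1

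Assume $\sigma>0$, and put $t=\sigma/\sqrt\kappa$, so that $\sigma^2/(4t^2)=\lambda$. Then

$$\mathbb E[q(W-t)]\le c\big[e^\epsilon\,\mathbb E(W-t)_+-\mathbb E(t-W)_+\big]=\frac c2\big[(e^\epsilon-1)\,\mathbb E|W-t|-(e^\epsilon+1)t\big].$$

By symmetry, Theorem 2 and (2), the right side is at most $0$. ∎

## D Proof of Theorem 3

**Step 1. Construct the hard distributions.** Let $D=\lceil\ell/f\rceil\le d$ and $\mu=\ell/D\in[f/2,f]$. For $\theta\in[-\delta,\delta]^D$, take independent rate-one Poisson processes $\Pi_k^\pm$, $k\le D$, and set

$$N_k^\pm=\Pi_k^\pm\big(\mu(1\pm\theta_k)/2\big).$$

Call $k$ a candidate if $N_k^++N_k^-=1$, and give it the value $N_k^+-N_k^-$. The user holds all candidates if there are at most $\ell$, and a uniformly random $\ell$ of them otherwise. Denote the law of her set by $P_\theta$.

The totals $N_k^++N_k^-$ are Poisson with mean $\mu$, whatever $\theta$ is. Given the totals, the value of a candidate $k$ has mean $\theta_k$. Hence $m_k=\theta_k$.

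The number $M$ of candidates is binomial, with mean $\ell e^{-\mu}$ and variance at most $\ell$. Therefore

$$\mathbb E\min\{M,\ell\}\ge\mathbb EM-\tfrac12\mathbb E|M-\mathbb EM|\ge\rho\ell,\qquad\rho=1-f-\frac1{2\sqrt\ell}.$$

All $D$ keys thus have a common frequency $\bar f\in[\rho\mu,\mu]$ that does not depend on $\theta$. So $P_\theta\in\mathcal P(\ell,f)$ and $s_k=\bar f\theta_k$.

**Step 2. Bound the score of one user.** Only finitely many sets occur, so we may fix a transcript $o$ at which (1) holds for all of them. Let

$$\bar q_u(\theta)=\mathbb E_\theta\,q_u(o,\mathcal S),\qquad z_u=\nabla_\theta\log\bar q_u(\theta),\qquad\omega=q_u(o,\mathcal S)/\bar q_u(\theta).$$

The set $\mathcal S$ is produced from the counts by a rule that does not involve $\theta$. Differentiating the Poisson probabilities gives $z_u=\mathbb E[\omega\Sigma]$, where

$$\Sigma_k=\frac{N_k^+}{1+\theta_k}-\frac{N_k^-}{1-\theta_k}.$$

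Put $\Sigma_k^0=\Pi_k^+(\mu/2)-\Pi_k^-(\mu/2)$, which has the law of $Y(\mu)$. Then

$$\|z_u\|^2=\mathbb E[\omega\langle z_u,\Sigma^0\rangle]+\mathbb E[\omega\langle z_u,\Sigma-\Sigma^0\rangle].\tag{10}$$

The variable $\langle z_u,\Sigma^0\rangle$ is symmetric and infinitely divisible, with variance $\mu\|z_u\|^2$. By (1) and Lemma 1, the first term of (10) is at most $\|z_u\|\sqrt{\mu/\kappa}$.

For the second term, a rate-one Poisson process satisfies $\mathbb E(\Pi(x)/x-\Pi(y)/y)^2=|1/x-1/y|$. The coordinates of $\Sigma-\Sigma^0$ are independent and centered, and this identity gives their variances as

$$\frac{\mu|\theta_k|}{1-\theta_k^2}\le2\delta\mu.$$

Also $\mathbb E\omega=1$ and $c\le\omega\le e^\epsilon c$ for some $c$, so

$$\operatorname{Var}\omega\le(e^\epsilon c-1)(1-c)\le\sinh^2(\epsilon/2).$$

By Cauchy–Schwarz, the second term of (10) is at most $\|z_u\|\sqrt{2\delta\mu}\,\sinh(\epsilon/2)$. Hence

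$$\|z_u\|^2\le\mu\beta^2,\qquad\beta=\kappa^{-1/2}+\sqrt{2\delta}\,\sinh(\epsilon/2).$$

**Step 3. Sum over the users.** The transcript has density $\prod_u\bar q_u(\theta)$ and score $\sum_uz_u$. If each user is given her own parameter, the product still integrates to $1$. Differentiating this identity in the $k$-th parameters of two different users $u,u'$ gives $\mathbb E[z_{u,k}z_{u',k}]=0$. The differentiation is valid because each $\bar q_u$ is a polynomial of bounded degree with uniformly bounded coefficients. So the Fisher information of the transcript satisfies

$$\operatorname{tr}J(\theta)=\sum_u\mathbb E\|z_u\|^2\le n\mu\beta^2.$$

**Step 4. Apply the van Trees inequality.** Draw the $\theta_k$ independently with density $\delta^{-1}\cos^2(\pi\theta_k/(2\delta))$ on $[-\delta,\delta]$. This density vanishes at the endpoints and has Fisher information $\pi^2/\delta^2$. The van Trees inequality [6] states that every estimator satisfies

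$$\mathbb E(\hat\theta_k-\theta_k)^2\ge\frac1{\mathbb EJ_{kk}(\theta)+\pi^2/\delta^2},$$

where the expectations include the prior.

By Step 3, some $k$ has $\mathbb EJ_{kk}\le n\mu\beta^2/D=n\mu^2\beta^2/\ell$. For this $k$,

$$\bar f^{\,2}\,\mathbb E(\hat\theta_k-\theta_k)^2\ge\frac{\rho^2\mu^2}{n\mu^2\beta^2/\ell+\pi^2/\delta^2}\ge\frac\ell n\cdot\frac{\rho^2}{\beta^2+4\pi^2\ell/(nf^2\delta^2)}.$$

Some $\theta$ has risk at least this average. Taking $\hat\theta_k=\hat s_k/\bar f$ proves the first claim, and taking $\hat\theta_k=\hat m_k$ proves the second. ∎

## E Proof of Corollary 2

The lower bound follows from Theorem 3 with $\delta\le\min\{m_0,1/2\}$, as in Corollary 1.

For the upper bound, split the users into two groups in proportions $1-\gamma$ and $\gamma$, where $\gamma=m_0^{2/3}/(1+m_0^{2/3})$. The first group runs WalkKV and yields $\hat s_k$. The second runs it with every value replaced by $1$, which estimates $f_k$. Let $\hat f_k$ be the positive part of that estimate. Taking the positive part does not increase the error.

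Let $\hat m_k$ maximize $\hat s_km-\hat f_km^2/2$ over $m\in[-m_0,m_0]$. First-order optimality gives $(\hat s_k-\hat f_k\hat m_k)(\hat m_k-m_k)\ge0$. Therefore

$$f_k(\hat m_k-m_k)^2=(f_k\hat m_k-s_k)(\hat m_k-m_k)\le\big[\hat s_k-s_k+(f_k-\hat f_k)\hat m_k\big](\hat m_k-m_k).$$

It follows that $f_k|\hat m_k-m_k|\le|\hat s_k-s_k|+m_0|\hat f_k-f_k|$. By Minkowski's inequality and Theorem 1,

$$f_k^2\,\mathbb E(\hat m_k-m_k)^2\le(1+o(1))\frac{\kappa\ell}n\Big(\frac1{\sqrt{1-\gamma}}+\frac{m_0}{\sqrt\gamma}\Big)^2=(1+o(1))\,(1+m_0^{2/3})^3\,\frac{\kappa\ell}n.\qquad∎$$
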